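\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bf Sharp Limits of the Equivalence Theorem for the Number of Customers in the $M/G/1$ Retrial Queue with Power-Law Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With power-law service times, retrials do not change the first order tail of the number of customers in the $M/G/1$ queue, but they do appear in the second order expansion of Liu and Zhao. We determine how far the equivalence with a standard queue can be improved when that queue may have any service time distribution. Let the service density of the retrial queue be asymptotic to a multiple of $t^{-a-1}$, $a>1$. For every retrial rate we construct a standard queue, with the same load and asymptotically the same service density, whose tail probability at level $j$ differs from that of the retrial queue by $O(M^j/j!)$. At the same load, this form of the error is optimal. As the retrial rate tends to zero, the best constant $M$ over all standard queues is $m+(K+o(1))m^{(a+3)/(2a+2)}$, where $m$ is the mean orbit size given an idle server and $K$ is explicit. The same expression is a sharp threshold for the level from which some standard queue approximates the tail with uniformly small relative error. The lower bounds need only a power-law tail, and no density. Under an additional lower bound on the density, sufficiently fast retrials give exactly the distribution of a standard queue with a higher load.
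\end{abstract}

\section{Introduction}

A common way to study a complicated queueing system is to compare it with a simpler one. For retrial queues with heavy-tailed service times, the comparison is known as the equivalence theorem: to first order, the number of customers has the same tail probability with and without retrials. Refinements of this theorem measure the difference between the two systems. In this paper we ask how small the difference can be made by a good choice of the system without retrials, and from which queue length onwards any such choice can work.

We consider the $M/G/1$ retrial queue. Customers arrive in a Poisson stream of rate $\lambda$. One who finds the server busy enters an unlimited orbit, and from there retries at exponential rate $\mu$, independently of the others, until the server is found idle. Service times are i.i.d.\ with distribution $F_\beta$ on $(0,\infty)$, tail $\bar F_\beta=1-F_\beta$ and mean $\beta_1$. We always assume $\rho=\lambda\beta_1<1$. Let $L_\mu$ be the stationary number of customers in the system, and $L_\infty$ the same quantity for the standard (non-retrial) queue with the same $\lambda$ and $F_\beta$. For background, see Falin and Templeton (1997)~\cite{FT}.

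Shang, Liu and Li (2006)~\cite{SLL} proved that $P\{L_\mu>j\}\sim P\{L_\infty>j\}$ when $L_\infty$ is subexponential. This was extended to batch arrivals by Yamamuro (2012)~\cite{Y} and to batch Markovian arrivals by Masuyama~\cite{Ma}. For a regularly varying service tail, Liu, Min and Zhao~\cite{LMZ} showed that the relative difference of the two probabilities is of exact order $1/j$. Our starting point is the work of Liu and Zhao (2018)~\cite{LZ}. Their Assumption~A is
\[
\bar F_\beta(t)=t^{-a}\big(r_1+r_2t^{-h}L_0(t)\big),\qquad a>2,\ h>0,\ r_1>0,\ L_0\text{ slowly varying},
\]
and under it they expand $P\{L_\mu>j\}$ to two terms. For $h>1$ the expansion has the form
\begin{equation}\label{LZ}
P\{L_\mu>j\}=\frac{\lambda^ar_1}{(a-1)(1-\rho)}\,j^{1-a}
+\left(c_0+\frac{\lambda^{a+1}r_1(\rho+1/a)}{\mu(1-\rho)^2}\right)j^{-a}+o(j^{-a}),
\end{equation}
where $c_0$ does not depend on $\mu$.

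These results keep the service time distribution fixed. They leave open whether the term in $1/\mu$, or any later term, shows something that a standard queue could not produce. Let $\mathcal G$ be the set of distributions $G$ on $(0,\infty)$ with mean less than $1/\lambda$. Let $L^G_\infty$ be the stationary number of customers in the standard queue with arrival rate $\lambda$ and service distribution $G$. Up to a change of the time unit, this covers all stable standard $M/G/1$ queues. We study
\[
\Delta_G(j)=P\{L_\mu>j\}-P\{L_\infty^G>j\}
\]
under the following increasingly strong assumptions.

\medskip
\noindent{\bf Assumption B1.} {\it $\bar F_\beta(t)\sim r_1t^{-a}$ as $t\to\infty$, where $a>1$ and $r_1>0$.}

\smallskip
\noindent{\bf Assumption B2.} {\it B1 holds, and on some half-line $F_\beta$ has a density $f(t)\sim ar_1t^{-a-1}$.}

\smallskip
\noindent{\bf Assumption B3.} {\it B2 holds, $F_\beta$ has a density $f$ on $(0,\infty)$, and for each $t_0$ there is $c>0$ such that $f(t)\ge cF_\beta(t)$ for almost all $t\le t_0$.}

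\medskip
Assumption B1 is weaker than Assumption~A and allows an infinite variance. The three families of examples in \cite{LZ}, namely the Hall/Weiss, Burr and folded Student distributions, all satisfy B3. So do the Pareto distributions.

Our first result concerns a fixed retrial rate.

\begin{theorem}\label{T1}\leavevmode
\begin{description}
\item[(i)] Under Assumption B2, for every $\mu>0$ there are $M<\infty$ and $G\in\mathcal G$ such that
\begin{equation}\label{fact}
|\Delta_G(j)|\le \frac{M^{j+1}}{(j+1)!}\quad\text{for all }j\ge0,
\end{equation}
and
\begin{equation}\label{close}
G\text{ has mean }\beta_1\text{ and a density }g(t)\sim f(t),\qquad \bar G(t)=\bar F_\beta(t)+O(t^{-a-1}).
\end{equation}
\item[(ii)] For any $F_\beta$, any $\mu>0$ and any $G\in\mathcal G$ with mean $\beta_1$, there is $c>0$ such that $|\Delta_G(j)|\ge c^j/j!$ for infinitely many $j$.
\item[(iii)] Under Assumption B3, for every sufficiently large $\mu$ there is $G\in\mathcal G$, with mean larger than $\beta_1$, such that $L_\mu\stackrel{\rm d}{=}L^G_\infty$.
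\end{description}
\end{theorem}

The change of the service tail in (\ref{close}) is at most of the size of the case $h=1$, $L_0\equiv1$ of Assumption~A. Yet this one choice of $G$ absorbs the effect of retrials at every order. Thus, under B2, no continuation of (\ref{LZ}), even by exponentially small terms, separates the retrial queue from the class of standard queues.

Our main result shows where the imitation breaks down when retrials are slow. Fix $\lambda$ and $F_\beta$, and put
\begin{equation}\label{const}
m=\frac{\lambda\rho}{\mu(1-\rho)},\qquad \gamma=\frac{a+3}{2a+2},\qquad
K=\left(\frac{\lambda^ar_1}{\rho(1-\rho)(a\rho+a+1)}\right)^{1/(2a+2)}.
\end{equation}
Here $m$ is the mean orbit size given that the server is idle, and $\max(1/2,1/a)<\gamma<1$. Define the best factorial constant and the best uniform relative error by
\[
\mathcal C_\mu=\inf_{G\in\mathcal G}\ \limsup_{j\to\infty}|j!\,\Delta_G(j)|^{1/j},\qquad
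\mathcal E_\mu(\vartheta)=\inf_{G\in\mathcal G}\ \sup_{j\ge m+\vartheta Km^\gamma}\frac{|\Delta_G(j)|}{P\{L_\mu>j\}}.
\]
In both infima $G$ may depend on $\mu$, and its load and regularity are unrestricted.

\begin{theorem}\label{T2}
Let $\mu\downarrow0$.
\begin{description}
\item[(i)] Under Assumption B1,
\[
\liminf_{\mu\downarrow0}\mathcal E_\mu(\vartheta)>0\quad\text{for every }0<\vartheta<1,\qquad\text{and}\qquad
\mathcal C_\mu\ge m+(K-o(1))m^\gamma .
\]
\item[(ii)] Under Assumption B2, for every $\vartheta>1$ there is $c>0$ such that $\mathcal E_\mu(\vartheta)\le\exp\{-cm^{2/(a+1)}\}$ for all small $\mu$, and
\[
\mathcal C_\mu=m+(K+o(1))m^\gamma .
\]
Both statements remain true if the infima are restricted to those $G$ that satisfy (\ref{close}).
\end{description}
\end{theorem}

\begin{remark}
The exponent $\gamma$ comes from a quadratic inequality that holds in every standard queue (Lemma~\ref{ineq}). Roughly, a waiting time density of size $\epsilon$ at a high level $x$ must have a downward slope of at least $\epsilon^2$ near $2x$. To imitate the retrial queue, this density would have to be of order $my^{-a-1}$ at $m+y$ and have a slope of order $m^{-a-1}$ near $2m$. The two requirements balance when $y$ is of order $m^\gamma$.
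\end{remark}

A sharp threshold for the heavy-tail approximation of the standard queue in heavy traffic was found by Olvera-Cravioto, Blanchet and Glynn (2011)~\cite{OBG}. That threshold concerns a given formula, whereas Theorem~\ref{T2} concerns a whole class of models. Our proofs use the mixed Poisson representation of $L_\mu$ from \cite{LZ}, the classical exit formula for the workload (Tak\'acs~\cite{T}; see also \cite{KKR}), and the truncation method for large deviations (Nagaev~\cite{N}). We also use weighted convolution estimates in the tradition of Chover, Ney and Wainger~\cite{CNW} and Gr\"ubel~\cite{G}.

The paper proceeds as follows. Section~\ref{s2} reduces the comparison of queue lengths to a comparison of densities. Section~\ref{s3} estimates these densities uniformly in $\mu$. Section~\ref{s4} proves Theorem~\ref{T2}(i). Section~\ref{s5} constructs the standard queues and completes both proofs, and Section~\ref{s6} contains concluding remarks.

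\section{Preliminary}\label{s2}

We take $1/\lambda$ as the unit of time. Thus $N_t$ is a Poisson process of rate one, independent of the times at which it is evaluated. The rescaled service time has distribution $F$, density $f$ where it exists, and Laplace--Stieltjes transform (LST) $\beta(s)$. Put
\[
q=1-\rho,\qquad \nu=\lambda/\mu,\qquad r=\lambda^ar_1,
\]
so that $m=\nu\rho/q$ and, under B1, $\bar F(x)\sim rx^{-a}$.

Functions vanish on $(-\infty,0)$, and an integrable function is identified with the measure that has it as a density. A hat denotes the Laplace transform, and $\delta_0$ is the unit mass at zero. Statements about derivatives are understood outside a null set. The letters $c$ and $C$ denote positive constants that may change from line to line.

Define
\begin{equation}\label{k}
k=\sum_{n\ge1}(\bar F)^{*n},\qquad \hat k(s)=\frac{1-\beta(s)}{s-1+\beta(s)},
\end{equation}
where $(\bar F)^{*n}$ is the convolution power of the function $\bar F$. Then $0\le k\le1/q$, $\int k=\rho/q$ and $k=\bar F+\bar F*k$. The last identity shows that $k$ has bounded variation. The known generating function of $L_\mu$ (see \cite{FT} and \cite[Section~2]{LZ}) is $Ez^{L_\mu}=\Sigma(1-z)$, where
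\begin{equation}\label{Sigma}
\Sigma=q(1+\hat k)\beta\tau=q\big(1+(1-s)\hat k\big)\tau,\qquad
\tau(s)=\exp\Big\{-\nu\int_0^s\hat k(u)\,du\Big\}.
\end{equation}

Since $\int_0^s\hat k(u)du=\int_0^\infty(1-e^{-sx})k(x)x^{-1}dx$, the function $\tau$ is the LST of an infinitely divisible r.v.\ $T_\tau$ with L\'evy density $\nu k(x)/x$ and mean $m$. The L\'evy measure is infinite, so the distribution $F_\tau$ of $T_\tau$ has no atom at zero. Inverting $-\tau'=\nu\hat k\tau$, we see that it has a density $f_\tau$, continuous on $(0,\infty)$, with
\begin{equation}\label{ftau}
xf_\tau(x)=\nu(k*f_\tau)(x).
\end{equation}

The factor $q(1+\hat k)\beta$ in (\ref{Sigma}) is the Pollaczek--Khinchine transform of the first-come-first-served sojourn time. Hence $\Sigma$ is the LST of a positive r.v.\ $S$. If $V=V_G$ is the stationary sojourn time in the standard queue with service distribution $G$, then, as in \cite[Lemma~2.1]{LZ},
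\begin{equation}\label{mixed}
L_\mu\stackrel{\rm d}{=}N_S,\qquad L^G_\infty\stackrel{\rm d}{=}N_V .
\end{equation}

\begin{lemma}\label{PW}
Let $M\ge0$ and $G\in\mathcal G$. Then $\limsup_j|j!\,\Delta_G(j)|^{1/j}\le M$ if and only if $P\{S>x\}=P\{V>x\}$ for all $x\ge M$. In that case
\[
|\Delta_G(j)|\le P\{N_M>j\}\le \frac{M^{j+1}}{(j+1)!}\quad\text{for all }j\ge0.
\]
\end{lemma}

\begin{proof}
Put $\phi(x)=e^{-x}(P\{S>x\}-P\{V>x\})$ for $x\ge0$. The $(j+1)$th point of $N$ has density $e^{-x}x^j/j!$, so
\[
j!\,\Delta_G(j)=\int_0^\infty x^j\phi(x)\,dx .
\]
As $|\phi(x)|\le e^{-x}$, this gives the ``if'' part and the two bounds.

Conversely, the Fourier transform $\int e^{izx}\phi(x)dx$ is analytic for $|{\rm Im}\,z|<1$, is square integrable on the real line, and has Taylor series $\sum_j\Delta_G(j)(iz)^j$. If the upper limit is at most $M$, this series defines an entire function of exponential type at most $M$. By the Paley--Wiener theorem \cite[Theorem~19.3]{R}, such a function is the transform of a function supported in $[-M,M]$. Since $\phi$ is right-continuous, it vanishes on $[M,\infty)$.
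\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(ii)]
If the assertion fails, Lemma~\ref{PW} with $M=0$ gives $L_\mu\stackrel{\rm d}{=}L_\infty^G$. But $P\{L_\mu=0\}=q\tau(1)<q=P\{L^G_\infty=0\}$.
\end{proof}

For a positive r.v.\ $X$, put
\[
w_X(x)=E\big[e^{-(X-x)};\,X>x\big],\qquad x\ge0 .
\]
This is the right-continuous density on $(0,\infty)$ of $(X-\mathbf e)^+$, where $\mathbf e$ is an independent unit exponential r.v. Direct integration gives
\begin{equation}\label{wX}
P\{X>x\}=w_X(x)+\int_x^\infty w_X(u)\,du,\qquad \hat w_X(s)=\frac{Ee^{-sX}-Ee^{-X}}{1-s}.
\end{equation}
By Lindley's recursion, $w_V$ is the density of the stationary waiting time of the standard queue. If $G$ has mean $\rho$, it is determined by the Pollaczek--Khinchine equation
\begin{equation}\label{PK}
(q\delta_0+w_V)*(\delta_0-\bar G)=q\delta_0 .
\end{equation}
For the retrial queue, write $w_\tau=w_{T_\tau}$. Then (\ref{Sigma}), (\ref{ftau}) and (\ref{wX}) give
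\begin{equation}\label{wS}
w_S(x)=q\big(w_\tau(x)+(k*f_\tau)(x)\big)=q\big(w_\tau(x)+xf_\tau(x)/\nu\big),\qquad x>0 .
\end{equation}
In view of Lemma~\ref{PW} and (\ref{wX}), we have to find the half-lines on which $w_S$ agrees with a waiting time density.

\section{Uniform asymptotic analysis for the density of $T_\tau$}\label{s3}

This section proves a local version of the tail estimate for $T_\tau$ in \cite[Theorem~2]{LZ}, uniformly in the retrial rate. From now on we fix $b$ with
\[
1/\gamma<b<\min(a,2).
\]

\begin{theorem}\label{T3}
Let $y\to\infty$. Under B1, uniformly in $0<\nu\le y^b$,
\[
f_\tau(m+y)\sim \nu rq^{-2}y^{-a-1}.
\]
Under B2, $f_\tau$ is continuously differentiable near $m+y$ and, with the same uniformity,
\[
f_\tau'(m+y)\sim-(a+1)\nu rq^{-2}y^{-a-2}.
\]
\end{theorem}

We need the following lemma. It is of a classical type (compare \cite{CNW,G}), and we include a short proof.

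\begin{lemma}\label{lemk}
Under B1, $k(x)\sim rq^{-2}x^{-a}$. Under B2, $k$ is absolutely continuous on a half-line and $k'(x)\sim-arq^{-2}x^{-a-1}$.
\end{lemma}

\begin{proof}
Take $\epsilon>0$ with $\rho_\epsilon=\rho(1-\epsilon)^{-a}<1$, and write
\[
k(x)=\bar F(x)+\int_0^{(1-\epsilon)x}\bar F(x-u)k(u)\,du+\int_0^{\epsilon x}k(x-u)\bar F(u)\,du .
\]
Multiply by $x^a$. By dominated convergence, the sum of the first two terms is bounded and tends to $r/q$. The third term is at most $\rho_\epsilon\sup_{(1-\epsilon)x\le u\le x}u^ak(u)$. Hence $x^ak(x)$ is bounded, and its upper and lower limits satisfy $l^*\le r/q+\rho_\epsilon l^*$ and $l_*\ge r/q+\rho l_*$. Letting $\epsilon\downarrow0$ proves the first claim.

Differentiating the transform in (\ref{k}) gives $xk(x)=\phi(x)+(\phi*k_2)(x)$, where $\phi(x)=x\bar F(x)$ and $k_2=2k+k*k$. Here $k_2$ is bounded, $\int k_2=q^{-2}-1$, and $x^ak_2(x)$ has a finite limit. The finite signed measure $d\phi=\bar F(x)dx-xF(dx)$ has total mass zero, and under B2 we have $\phi'(x)\sim(1-a)rx^{-a}$. For large $x$,
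\[
(xk(x))'=\phi'(x)+\int_0^{x/2}\phi'(x-u)k_2(u)\,du+\int_{[0,x/2]}k_2(x-u)\,d\phi(u).
\]
By dominated convergence the last term is $o(x^{-a})$, and the whole sum is asymptotic to $(1-a)rq^{-2}x^{-a}$. Subtracting $k(x)$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
All estimates below are uniform in $\nu\le y^b$. Fix $b'\in(b,\min(a,2))$, and then $\delta\in(0,1/8)$ with $(b'-b)/(4\delta)\ge a+2$. Let $\chi$ equal $0$ on $[0,\delta y]$ and $1$ on $[2\delta y,\infty)$, and be linear in between. Put $k_1=(1-\chi)k$ and $\ell(u)=\nu\chi(u)k(u)/u$. Then $T_\tau\stackrel{\rm d}{=}T_1+T_2$, with independent terms having L\'evy densities $\nu k_1(u)/u$ and $\ell(u)$. As in (\ref{ftau}), $T_1$ has a density $f_1$, continuous on $(0,\infty)$, with
\begin{equation}\label{f1}
xf_1(x)=\nu(k_1*f_1)(x).
\end{equation}
With $\Lambda=\int\ell=O(\nu y^{-a})=o(1)$, we have
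\begin{equation}\label{dec}
f_\tau=e^{-\Lambda}\Big(f_1+f_1*\ell+\sum_{n\ge2}f_1*\ell^{*n}/n!\Big).
\end{equation}

We first bound $f_1$. Lemma~\ref{lemk} gives
\[
0\le m-ET_1=O(\nu y^{1-a})=o(y),\qquad {\rm Var}\,T_1=\nu\int uk_1(u)\,du=O(y^{2+b-b'}).
\]
In particular, $(T_1-m)/y\to0$ in probability. The jumps of $T_1$ are at most $2\delta y$, so for $z>0$,
\[
\log Ee^{z(T_1-ET_1)}=\nu\int(e^{zu}-1-zu)\frac{k_1(u)}{u}\,du\le\frac{e^{2\delta yz}}{(2\delta y)^2}{\rm Var}\,T_1 .
\]
Choose $z$ so that $e^{2\delta yz}=y^{b'-b}$. The right side is then $O(1)$, and $P\{T_1\ge m+y/2\}=O(y^{-a-2})$. By (\ref{f1}),
\[
f_1(x)\le \frac{\nu}{qx}P\{T_1\ge x-2\delta y\}=O(\nu y^{-a-3}),\qquad x\ge m+3y/4 .
\]
Also by (\ref{f1}), $f_1$ is continuously differentiable for $x>2\delta y$, with
\[
xf_1'(x)=-f_1(x)+\nu\int_{[0,2\delta y]}f_1(x-u)\,dk_1(u).
\]
The total variation of $k_1$, including its jump at zero, is $O(1)$, and $\nu/(m+y)\le q/\rho$. Hence $f_1'(m+y)=O(\nu y^{-a-3})$ as well.

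Next, $\sup\ell=O(\nu y^{-a-1})$. By bounded convergence,
\[
(f_1*\ell)(m+y)=E\,\ell(m+y-T_1)\sim\nu rq^{-2}y^{-a-1}.
\]
The sum over $n\ge2$ in (\ref{dec}) is $O(\Lambda\sup\ell)$. This proves the first assertion.

Under B2 and for large $y$, the function $\ell$ is Lipschitz on the real line, with $\sup|\ell'|=O(\nu y^{-a-2})$. For $u>2\delta y$, Lemma~\ref{lemk} gives $\ell'(u)\sim-(a+1)\nu rq^{-2}u^{-a-2}$. We may therefore differentiate (\ref{dec}), placing the derivative on one factor $\ell$, and the same argument proves the second assertion.
\end{proof}

For $x>m$ define
\begin{equation}\label{Pi}
\Pi(x)=\frac rq\left[(x-m)^{-a}+\frac m\rho(x-m)^{-a-1}\right],\qquad \pi=-\Pi',\qquad \Psi(x)=\int_x^\infty\Pi(u)\,du .
\end{equation}

\begin{corollary}\label{cor}
Let $x=m+y$ and $y\to\infty$. Uniformly in $0<\nu\le y^b$, we have under B1
\[
w_\tau(x)\sim f_\tau(x),\qquad w_S(x)\sim\Pi(x),\qquad P\{S>x\}\sim\Psi(x)\to0,
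\]
and under B2 also $-w_S'(x)\sim\pi(x)$.
\end{corollary}

\begin{proof}
We have $w_\tau(x)=\int_0^\infty e^{-u}f_\tau(x+u)du$, and Theorem~\ref{T3} applies with $y+u$ in place of $y$ for all $u\ge0$. Hence $w_\tau\sim f_\tau$, and $w_\tau'\sim f_\tau'$ under B2. Substitute these relations into (\ref{wS}) and its derivative, and use $\nu+m=m/\rho$. The estimate for $P\{S>x\}$ follows from (\ref{wX}), because $\Pi(x)\asymp\Psi(x)/y$ and $\Psi(x)=O(y^{b-a})$.
\end{proof}

\section{Lower bounds for an arbitrary standard queue}\label{s4}

In this section we prove Theorem~\ref{T2}(i). For $G\in\mathcal G$, let $\Phi$ be the distribution function of the stationary waiting time, and put $H=w_V/\Phi=(\log\Phi)'$. The next lemma holds with no condition on $G$.

\begin{lemma}\label{ineq}
The function $H$ is nonincreasing, and for $0<x<z<2x$,
\begin{equation}\label{key}
H(z)-H(2x)\ge(2x-z)\big(H(x)-H(z)\big)^2 .
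\end{equation}
\end{lemma}

\begin{proof}
We begin with two classical facts \cite{T}. Let $X_t$ be the work arriving in $(0,t]$ minus $t$, so that $\sup_tX_t$ has distribution $\Phi$. For $0<u\le z$, the process $u+X_t$ stays at or below $z$ forever with probability $\Phi(z-u)$. It hits zero almost surely. By the strong Markov property, the workload started at $u$ therefore reaches zero before exceeding $z$ with probability $\Phi(z-u)/\Phi(z)$.

It follows that the maximal workload $Z$ in a busy period satisfies $P\{Z\le z\}=(G*\Phi)(z)/\Phi(z)$. By (\ref{wX}), $(G*\Phi)(z)=P\{V\le z\}=\Phi(z)-w_V(z)$. Thus $H(z)=P\{Z>z\}$, which is nonincreasing.

Now fix $x$. For $z>x$, let $A(z)$ be the probability that, in a busy period, the workload exceeds $x$ and then comes back to $x$ for the first time without having exceeded $z$. Clearly $A$ is nondecreasing. The strong Markov property at the time of that return gives
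\[
H(x)-H(z)=A(z)\,\frac{\Phi(z-x)}{\Phi(z)} .
\]
We may assume $H(x)>H(z)$, since otherwise (\ref{key}) is trivial. Comparing the levels $z$ and $2x$,
\[
\frac{H(x)-H(2x)}{H(x)-H(z)}\ge\frac{\Phi(x)\Phi(z)}{\Phi(z-x)\Phi(2x)}
=\exp\int_z^{2x}\big(H(u-x)-H(u)\big)\,du .
\]
The integrand is at least $H(x)-H(z)$, so the right side is at least $1+(2x-z)(H(x)-H(z))$. This is (\ref{key}).
\end{proof}

The second lemma shows that Poisson sampling has no effect on the scale $m^\gamma$. Write
\[
I(\vartheta)=[m+\vartheta Km^\gamma,\infty).
\]
Since $b\gamma>1$, Corollary~\ref{cor} holds uniformly on $I(\vartheta)$ as $\mu\downarrow0$, for each $\vartheta>0$.

\begin{lemma}\label{samp}
Let $\mu\downarrow0$ along a sequence, let $X=X_\mu$ be positive r.v.'s, and let $0<\vartheta<\vartheta'$. If one of the relations
\[
P\{X>x\}\sim\Psi(x),\qquad P\{N_X>j\}\sim\Psi(j)
\]
holds uniformly on $I(\vartheta)$, then the other holds uniformly on $I(\vartheta')$.
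\end{lemma}

\begin{proof}
Fix $\gamma'\in(1/2,\gamma)$ and put $d=j^{\gamma'}$. By Chernoff's bound, both $P\{N_{j-d}>j\}$ and $P\{N_{j+d}\le j\}$ are at most $\epsilon_j=\exp\{-d^2/(4j)\}$. Therefore
\[
P\{X>j+d\}-\epsilon_j\le P\{N_X>j\}\le P\{X>j-d\}+\epsilon_j .
\]
Uniformly on $I(\vartheta)$ we have $d=o(j-m)$, so $\Psi(j+O(d))\sim\Psi(j)$. Also $\epsilon_j=o(\Psi(j))$, because $\Psi(j)\ge cj^{1-a}$. This proves that the first relation implies the second. For the converse, use the same inequalities with $j$ the integer part of $x\pm2x^{\gamma'}$.
\end{proof}

Taking $X=S$, we obtain under B1, for every $\vartheta>0$,
\begin{equation}\label{unif}
P\{L_\mu>j\}\sim\Psi(j)\quad\text{as }\mu\downarrow0,\text{ uniformly in }j\in I(\vartheta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}(i)]
Suppose that $\mathcal E_\mu(\vartheta_0)\to0$ along a sequence, where $0<\vartheta_0<1$. By (\ref{unif}) there are $G=G_\mu\in\mathcal G$ with $P\{L^G_\infty>j\}\sim\Psi(j)$ uniformly on $I(\vartheta_0)$. Take $\vartheta_0<\vartheta_1<\vartheta<1$. By Lemma~\ref{samp}, $P\{V>x\}\sim\Psi(x)$ uniformly on $I(\vartheta_1)$. Since $1-\Phi(x)=\int_0^\infty e^{-u}P\{V>x+u\}du$ and $\Psi\to0$ there,
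\[
\int_x^\infty H(u)\,du=-\log\Phi(x)\sim\Psi(x)\quad\text{uniformly on }I(\vartheta_1).
\]
For $x=m+y\in I(\vartheta)$ and a small fixed $\epsilon>0$, monotonicity gives
\[
\frac1{\epsilon y}\int_x^{x+\epsilon y}H(u)\,du\le H(x)\le\frac1{\epsilon y}\int_{x-\epsilon y}^xH(u)\,du .
\]
As $\Psi(x)\asymp y\Pi(x)$, both bounds are $\Pi(x)(1+O(\epsilon)+o(1))$. Hence $H\sim\Pi$ uniformly on $I(\vartheta)$.

Now take $x=m+\vartheta Km^\gamma$ and $z=(2-\epsilon)x$, and put $\varphi(u)=u^{-a}+u^{-a-1}/\rho$. By (\ref{Pi}),
\[
H(x)\sim\frac{r}{q\rho}(\vartheta K)^{-a-1}m^{-(a+1)/2},\qquad
H(z)\sim\frac rq\varphi(1-\epsilon)m^{-a},\qquad H(2x)\sim\frac rq\varphi(1)m^{-a}.
\]
Here $H(z)=o(H(x))$ because $a>1$, and $2x-z\sim\epsilon m$. Multiplying (\ref{key}) by $m^a$ and passing to the limit, we get
\[
\frac{\varphi(1-\epsilon)-\varphi(1)}{\epsilon}\ge\frac{r}{q\rho^2}(\vartheta K)^{-2a-2}.
\]
As $\epsilon\downarrow0$, the left side tends to $(a\rho+a+1)/\rho$. By the definition of $K$ this gives $\vartheta\ge1$, a contradiction.

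Finally, suppose that $\mathcal C_\mu<m+\vartheta Km^\gamma$ along a sequence, where $0<\vartheta<1$. By Lemma~\ref{PW} there are $G_\mu$ with $P\{V>x\}=P\{S>x\}$ on $I(\vartheta)$. Lemma~\ref{samp} and (\ref{unif}) then give $\mathcal E_\mu(\vartheta')\to0$ for $\vartheta<\vartheta'<1$, which has just been excluded.
\end{proof}

\section{Construction of the equivalent standard queues}\label{s5}

The next theorem shows that, asymptotically, inequality (\ref{key}) is the only obstruction.

\begin{theorem}\label{T4}
Assume B2. Let $(\nu,M)$ run through a sequence along which
\begin{equation}\label{hyp}
y=M-m\to\infty,\qquad \nu\le y^b,\qquad \limsup\frac{\Pi(M)^2}{\pi(2M)}<1 .
\end{equation}
Then, for all but finitely many terms of the sequence, there is $G\in\mathcal G$ that satisfies (\ref{close}) and has $P\{V>x\}=P\{S>x\}$ for all $x\ge M$.
\end{theorem}

\subsection{A proof of Theorem~\ref{T4}}

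We continue $w_S$ from $[M,\infty)$ to a function $w$ on $[0,\infty)$, solve (\ref{PK}) for $\bar G$ with $w$ in place of $w_V$, and check that the solution is decreasing. In Steps 1--3, limits are taken along the sequence, estimates are uniform in $x$, and finitely many terms of the sequence may be discarded.

We shall use the following formula. If $\phi$ and $\chi$ are bounded and integrable, and are Lipschitz on $[x_0,\infty)$, then splitting the convolution at $x/2$ gives, for $x>2x_0$,
\begin{equation}\label{split}
(\phi*\chi)'(x)=\phi(x/2)\chi(x/2)+\int_0^{x/2}\phi'(x-u)\chi(u)\,du+\int_0^{x/2}\chi'(x-u)\phi(u)\,du .
\end{equation}

\medskip\noindent{\it Step 1: the waiting time density.}
Let $\omega(x)=(M+x)^{-a-1}$ and
\[
p(x)=\begin{cases}\max\big\{\pi(2M),\ \pi(M)e^{-(M-x)/\sqrt y}\big\},&0\le x<M,\\ \pi(x),&x\ge M.\end{cases}
\]
From (\ref{Pi}) and $m\le M$, we have $\pi(2M)\asymp M^{-a-1}$ and
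\begin{equation}\label{p}
c\,\omega(x)\le p(x)\le\pi(M)\le(a+1)\Pi(M)/y,\qquad |(\log p)'|\le1/\sqrt y .
\end{equation}
Let $v_0=w_S$ on $[M,\infty)$, and $v_0(x)=w_S(M)+\int_x^Mp(u)du$ on $[0,M)$. Since $\int_0^Mp\le M\pi(2M)+\sqrt y\,\pi(M)$, Corollary~\ref{cor} gives
\begin{equation}\label{v0}
v_0(0)=(1+o(1))\Pi(M)+O(M^{-a}).
\end{equation}
By (\ref{hyp}) this is $O(M^{-(a+1)/2})$. Hence $\int v_0\le Mv_0(0)+O(\Psi(M))\to0$.

For $\zeta>0$ put
\[
w(x)=v_0(x)+q\alpha\,(e^{-\zeta x}-e^{-\zeta M})^+,
\]
where $\alpha$ is chosen so that $w(0)=q$. Locally uniformly in $\zeta$, we have $\alpha\to1$ and $\int w\to q/\zeta$. By continuity we can choose $\zeta\to q/\rho$ so that $\int w=\rho$ exactly. Note that $w=w_S$ on $[M,\infty)$.

Write $w(x)=q\alpha e^{-\zeta x}+v(x)$, so that $v(x)=v_0(x)-q\alpha e^{-\zeta\max(x,M)}$. By Corollary~\ref{cor} and (\ref{p}),
\begin{equation}\label{vp}
-v'(x)=(1+o(1))p(x),\qquad x>0 .
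\end{equation}
As $v(\infty)=0$, the function $v$ is positive and decreasing. Put $\sigma=v(0)$ and $\varepsilon=\int v$. Since $v\le v_0$ and $\sigma\ge v(M)\sim\Pi(M)$, we obtain
\begin{equation}\label{small}
\varepsilon\to0,\qquad \sigma=O(M^{-(a+1)/2}),\qquad \sup p+\sup|v'|=o(\sigma).
\end{equation}
By (\ref{hyp}) and (\ref{v0}), $\limsup\sigma^2/\pi(2M)<1$. Moreover, $\pi((2+2\eta)M)\ge(1+2\eta)^{-a-2}\pi(2M)$ for $\eta>0$. We can therefore fix $\eta\in(0,1)$ such that
\begin{equation}\label{margin}
\sigma^2\le(1-\eta)p(x),\qquad 0\le x\le(2+2\eta)M .
\end{equation}
Constants may now depend on $\eta$. In particular,
\begin{equation}\label{far}
|v'(x)|\le Cx^{-a-1},\qquad v(x)\le Cx^{-a},\qquad x\ge(1+\eta/2)M .
\end{equation}

\medskip\noindent{\it Step 2: the service time tail.}
Put $\xi=\zeta+\alpha$, so that $\xi\to1/\rho>1$. The measure $q\delta_0+q\alpha e^{-\zeta x}dx$ has mass $1-\varepsilon$. Its convolution inverse is the signed measure
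\[
J=q^{-1}(\delta_0-\alpha e^{-\xi x}dx),
\]
which has mass $1/(1-\varepsilon)$ and total variation at most $2/q$. Define
\begin{equation}\label{Gam}
\Gamma(x)=\alpha e^{-\xi x}+q\sum_{n\ge1}(-1)^{n-1}\big(v^{*n}*J^{*(n+1)}\big)(x).
\end{equation}
The series converges uniformly and in $L^1$. Summing the geometric series of transforms gives
\begin{equation}\label{PK2}
(q\delta_0+w)*(\delta_0-\Gamma)=q\delta_0 .
\end{equation}
Consequently $\int\Gamma=\rho$. Also $\Gamma$ is continuous on $[0,\infty)$, $\Gamma(\infty)=0$, and $\Gamma(0)=\alpha+\sigma/q=w(0)/q=1$.

\medskip\noindent{\it Step 3: monotonicity of $\Gamma$.}
For $i=2,3$ we have $J^{*i}=q^{-i}\delta_0+J_i(x)dx$, where $|J_i(x)|\le C(1+x)^2e^{-\xi x}$. Hence
\begin{equation}\label{J}
\int e^u|J^{*i}|(du)\le C,\qquad J^{*i}[0,x]=1+o(1)+O\big((1+x)^2e^{-\xi x}\big).
\end{equation}
Put $R(x)=\sigma(1+x)^2e^{-\xi x}$. It is $o(e^{-\xi x})$ for $x\le\sqrt M$ by (\ref{small}), and $o(\omega(x))$ for $x>\sqrt M$. Thus
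\begin{equation}\label{R}
R(x)=o\big(e^{-\xi x}+p(x)\big).
\end{equation}
We now estimate the derivatives of the terms in (\ref{Gam}).

{\it The term $n=1$.} By (\ref{p}) and (\ref{vp}), $|v'(x-u)+p(x)|\le o(1)e^up(x)$ for $0\le u\le x$. Using (\ref{small}) and (\ref{J}),
\begin{equation}\label{n1}
-(v*J^{*2})'(x)=-\int_{[0,x]}v'(x-u)J^{*2}(du)-\sigma J_2(x)=(1+o(1))p(x)+O(R(x)).
\end{equation}

{\it The term $n=2$.} Let $D=(v*v)'=\sigma v+v'*v$. The first summand lies in $[0,\sigma^2]$ and the second in $[-\sigma^2,0]$, so $|D|\le\sigma^2$. Also
\[
|D'|=|2\sigma v'+v'*v'|\le3\sigma\sup|v'|=o(\sigma^2).
\]
Therefore $(D*J^{*3})(x)=D(x)J^{*3}[0,x]+o(\sigma^2)$. For $x\le(2+2\eta)M$, (\ref{margin}) gives
\begin{equation}\label{n2}
|(D*J^{*3})(x)|\le(1-\eta+o(1))p(x)+O(R(x)).
\end{equation}
For $x\ge(2+\eta)M$, (\ref{split}) and (\ref{far}) give
\begin{equation}\label{Dfar}
D(x)=O(x^{-2a}+\varepsilon x^{-a-1})=o(\omega(x)).
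\end{equation}
If $x>(2+2\eta)M$ and $u\le\eta x/4$, then $x-u\ge(2+\eta)M$, so (\ref{Dfar}) applies at $x-u$. The values $u>\eta x/4$ contribute $O(e^{-\eta x/4})$ to $(D*J^{*3})(x)$. Hence $(D*J^{*3})(x)=o(\omega(x))$ for such $x$, and (\ref{n2}) holds for all $x$.

{\it The terms $n\ge3$.} For a Lipschitz function $\phi$ with $\phi(0)=\phi(\infty)=0$, put $\|\phi\|=\sup|\phi'|/\omega$. Then
\[
|\phi(x)|\le\|\phi\|(M+x)^{-a},\qquad \int|\phi|\le CM^{1-a}\|\phi\|.
\]
We claim that
\begin{equation}\label{norms}
\|v*v\|\le C,\qquad \|\phi*J\|\le C\|\phi\|,\qquad \|\phi*v\|\le C(\varepsilon+M^{1-a})\|\phi\| .
\end{equation}
The first bound follows from $|D|\le\sigma^2=O(M^{-a-1})$ and (\ref{Dfar}). The second follows from $\omega(x-u)\le(1+u)^{a+1}\omega(x)$ for $0\le u\le x$. For the third, if $x\le4M$ then $|(\phi'*v)(x)|\le\varepsilon M^{-a-1}\|\phi\|$. If $x>4M$, then (\ref{split}) and (\ref{far}) give
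\[
|(\phi*v)'(x)|\le C\|\phi\|\big(x^{-2a}+\varepsilon x^{-a-1}+M^{1-a}x^{-a-1}\big).
\]
This proves (\ref{norms}). It follows that the part $n\ge3$ of (\ref{Gam}) converges in $\|\cdot\|$ and has norm $o(1)$. Its derivative is therefore $o(p(x))$.

Combining this with (\ref{R}), (\ref{n1}) and (\ref{n2}), we find
\[
-\Gamma'(x)\ge(\alpha\xi-o(1))e^{-\xi x}+q(\eta-o(1))p(x)>0 .
\]
So $\Gamma=\bar G$ for an absolutely continuous distribution $G$ with mean $\rho$. By (\ref{PK}) and (\ref{PK2}), $w_V=w$. Since $w=w_S$ on $[M,\infty)$, (\ref{wX}) shows that $P\{V>x\}=P\{S>x\}$ there.

\medskip\noindent{\it Step 4: comparison of $G$ with $F$.}
We now fix one term of the sequence and let $x\to\infty$. Let $\mathcal A$ be the space of bounded integrable functions $\phi$ that are Lipschitz on some half-line and for which $[\phi]=-\lim x^{a+1}\phi'(x)$ exists and is finite. Such functions are $O(x^{-a})$. By (\ref{split}), $\mathcal A$ is closed under convolution, and
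\[
[\phi*\chi]=[\phi]\int\chi+[\chi]\int\phi .
\]
By Corollary~\ref{cor}, $v$ and $w$ lie in $\mathcal A$, and $[w]=ar/q$. Every term of (\ref{Gam}) is in $\mathcal A$, and convergence in $\|\cdot\|$ gives $\bar G\in\mathcal A$. Applying $[\,\cdot\,]$ to $w=q\bar G+\bar G*w$ yields $[\bar G]=q[w]=ar$. This says that $g\sim f$.

Next, $k$ and $\bar F_\tau$ lie in $\mathcal A$, by Lemma~\ref{lemk} and Theorem~\ref{T3}. By (\ref{wS}),
\[
w-qk=q\big(w_\tau-(k*\bar F_\tau)'\big)\quad\text{on }[M,\infty),
\]
so $x^{a+1}(w-qk)(x)$ has a finite limit. Since $\int(w-qk)=0$, the function $Q(x)=\int_0^x(w-qk)$ lies in $\mathcal A$. Finally, (\ref{k}) and (\ref{PK2}) give
\[
\bar G-\bar F=q^{-1}(w-qk)*(\delta_0-\bar F)*(\delta_0-\bar G).
\]
Thus $\bar G-\bar F$ is the derivative of $q^{-1}Q*(\delta_0-\bar F)*(\delta_0-\bar G)\in\mathcal A$, and so it is $O(x^{-a-1})$. In the original time unit, we have proved (\ref{close}). \qed

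\subsection{Proofs of Theorems~\ref{T1}(i) and \ref{T2}(ii)}

For fixed $\mu$ and $M\to\infty$, we have $\Pi(M)^2/\pi(2M)=O(M^{1-a})\to0$. Theorem~\ref{T4} and Lemma~\ref{PW} now give Theorem~\ref{T1}(i).

Next let $\mu\downarrow0$, take $1<\vartheta'<\vartheta$, and put $M=m+\vartheta'Km^\gamma$. Then
\[
\Pi(M)^2\sim\frac{r^2}{q^2\rho^2}(\vartheta'K)^{-2a-2}m^{-a-1},\qquad
\pi(2M)\sim\frac{r(a\rho+a+1)}{q\rho}\,m^{-a-1}.
\]
The ratio tends to $(\vartheta')^{-2a-2}<1$, so (\ref{hyp}) holds. For all small $\mu$, Theorem~\ref{T4} and Lemma~\ref{PW} give $\mathcal C_\mu\le M$. Since $\vartheta'$ can be taken arbitrarily close to $1$, this matches the lower bound of Theorem~\ref{T2}(i).

For the same $G$ and $j\in I(\vartheta)$, we have $j-M\ge cj^\gamma$. Chernoff's bound gives
\[
|\Delta_G(j)|\le P\{N_M>j\}\le\exp\Big\{-\frac{(j-M)^2}{2j}\Big\}\le\exp\{-cj^{2\gamma-1}\}.
\]
By (\ref{unif}), $P\{L_\mu>j\}\ge cj^{1-a}$. As $2\gamma-1=2/(a+1)$ and $j\ge m$, the bound on $\mathcal E_\mu(\vartheta)$ follows. \qed

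\subsection{A proof of Theorem~\ref{T1}(iii)}

Here $\nu\downarrow0$. Put $\tau_1=\tau(1)$, so that $\int w_\tau=1-\tau_1=O(\nu)$. Let $U=F*w_\tau/\tau_1$, which has mass less than one for small $\nu$. The signed measure
\begin{equation}\label{exact}
G=(F-F*U)*F_\tau*\sum_{n\ge0}U^{*2n}
\end{equation}
has transform $\hat G=\beta\tau/(\tau_1+\beta\hat w_\tau)$ and total mass one. It is a probability distribution if $f*f*w_\tau\le\tau_1f$ almost everywhere. We check this for small $\nu$.

By B2, Theorem~\ref{T3} and Corollary~\ref{cor}, there is $x_0$ such that $f(x)\asymp x^{-a-1}$ and $w_\tau(x)\le C\nu x^{-a-1}$ for all $x\ge x_0$ and $\nu\le1$. If three numbers add up to $x$, one of them is at least $x/3$. So for $x\ge3x_0$,
\[
(f*f*w_\tau)(x)\le\sup_{u\ge x/3}w_\tau(u)+2(1-\tau_1)\sup_{u\ge x/3}f(u)\le C\nu f(x).
\]
For the remaining range, the inequality $w_\tau\le\bar F_\tau$ gives
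\[
\sup_u(f*w_\tau)(u)\le\sup_uE\big[F(u)-F(u-T_\tau)\big]\to0,
\]
because $F$ is uniformly continuous and $ET_\tau=m\to0$. By B3, $(f*f*w_\tau)(x)\le o(1)F(x)\le o(1)f(x)$ uniformly for almost all $x\le3x_0$. Hence, for small $\nu$, (\ref{exact}) is an absolutely continuous probability distribution.

It remains to identify its sojourn time. By (\ref{wX}) and (\ref{wS}),
\[
\frac{\Sigma(s)-s\Sigma(1)}{1-s}=\Sigma(1)+\hat w_S=q(\tau_1+\hat w_\tau+\tau\hat k)=q(1+\hat k)(\tau_1+\beta\hat w_\tau)=\frac{\Sigma(s)}{\hat G(s)}.
\]
The third equality uses $(1+\hat k)\beta=1+(1-s)\hat k$ and $(1-s)\hat w_\tau=\tau-\tau_1$. Solving for $\Sigma$,
\[
\Sigma(s)=\frac{\Sigma(1)\,s\,\hat G(s)}{s-1+\hat G(s)} .
\]
Letting $s\downarrow0$ shows that $G$ has mean $1-\Sigma(1)=1-q\tau_1\in(\rho,1)$. The last display is then the Pollaczek--Khinchine formula for $V_G$. Thus $S\stackrel{\rm d}{=}V_G$, and (\ref{mixed}) completes the proof. \qed

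\section{Concluding remarks}\label{s6}

With the service distribution unchanged, the error in the equivalence theorem is of order $j^{-a}$ \cite{LMZ,LZ}. Under B2, a suitable change of the service distribution reduces it to $O(M^j/j!)$, and for slow retrials we have found the best $M$ to second order. Under B3, exact equivalence with a standard queue holds for all large $\mu$ and fails for all small $\mu$. For the Hall/Weiss example with $a=2.5$ used in the numerical section of \cite{LZ}, the threshold is $m+Km^{11/14}$.

Formula (\ref{unif}) also shows how the range of (\ref{LZ}) is limited when retrials are slow. The function $j^{a-1}\Psi(j)$ is a power series in $m/j$ with positive coefficients:
\[
\Psi(j)=\frac{r}{q(a-1)}\,j^{1-a}+\frac{r\nu(\rho+1/a)}{q^2}\,j^{-a}+\cdots .
\]
The two terms shown are the leading term and the retrial term of (\ref{LZ}). Hence, as $\mu\downarrow0$ with $j/m$ tending to a finite limit greater than one, the relative error of the two-term approximation does not vanish. The standard queues of Theorem~\ref{T2}(ii) are accurate throughout this range.

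Some restriction on the service tail is needed in Theorem~\ref{T1}(i) and (iii). For exponential service times, (\ref{Sigma}) gives $Ez^{L_\mu}=(q/(1-\rho z))^{1+\nu}$; see \cite{KKK} for more general light tails. If $Ez^{L^G_\infty}$ is finite for $z<1/\rho$, then its denominator $z-\hat G(1-z)$ is positive and concave on $(1,1/\rho)$. It follows that $Ez^{L_\infty^G}=O(1/(1-\rho z))$ as $z\uparrow1/\rho$. So in this case no standard queue is even first order equivalent to the retrial queue, for any $\mu<\infty$.

Two questions remain open. We do not know whether the upper bounds hold under B1 alone. Nor do we know whether, under B3, the retrial rates that allow exact equivalence form a half-line.

\end{document}
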